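\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}

\begin{document}

\title{Splitting the Ebit: \\ \Large{X-bits and Y-bits as Sealed Devices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayden and Penington split the qubit into an ebit and two zero-bits. To accommodate classical bits they had to split the ebit as well, into a formal \emph{X-bit} and \emph{Y-bit}, and they asked whether these have an operational meaning. We realise both as explicit sealed devices, each made from one ebit and secret shared randomness. Asymptotically, two X-bits reverse teleportation and two Y-bits reverse superdense coding. In one-way protocols, X-bits raise the quantum capacity of no channel and Y-bits raise the classical capacity of none, yet together they yield an ebit. We then assign three charges to devices. When noiseless catalysts and devices of zero charge are free, we prove that these charges decide which combinations of the elementary resources can be obtained from any finite-dimensional memoryless channel. The charges of the channel are given by regularised entropic formulas at a common input. For an irreducibly covariant channel, such as an erasure or Pauli channel, all trade-offs then disappear: its entanglement-assisted classical, classical and quantum capacities are the amounts of the three charges that it supplies at once. Approximation is essential. A device that can be built exactly from entanglement alone, and exactly from classical communication alone, never raises a classical capacity.
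\end{abstract}

\tableofcontents

\section{Introduction}

Three protocols relate the noiseless resources of quantum communication:
\begin{align}
1\text{ ebit}+2\text{ cbits} &\geq 1\text{ qubit} &&\text{(Teleportation~\cite{tele})},\\
1\text{ qubit}+1\text{ ebit} &\geq 2\text{ cbits} &&\text{(Superdense coding~\cite{dense})},\\
1\text{ qubit} &\geq 1\text{ ebit} &&\text{(Entanglement distribution)}.
\end{align}
Each of them loses something. Hayden and Penington~\cite{HP} identified the loss in the third as two zero-bits, a resource that they defined through approximate quantum error correction. Zero-bits and $\alpha$-bits have since been applied to black holes and to state merging~\cite{HP2,YWH}.

The other two losses stayed formal. Using Harrow's cobit~\cite{Harrow}, Hayden and Penington set
\begin{equation}\label{eq:formal}
1\text{ X-bit}=1\text{ cbit}-1\text{ zero-bit},\qquad
1\text{ Y-bit}=1\text{ cobit}-1\text{ cbit}.
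\end{equation}
Teleportation then loses two X-bits, superdense coding loses two Y-bits, and an ebit is the sum of one of each. They left open whether either difference has an operational definition. The requirements look contradictory. An X-bit must make superdense coding possible without supplying entanglement. A Y-bit must make teleportation possible without being of any use for sending classical messages.

A small example shows how the first requirement can be met. Consider a sealed box in two halves, which share a maximally entangled pair of qudits $\Phi$. Alice types one of $d^2$ messages $m$ into her half. It dense-codes the message, using a secret random assignment of messages to Weyl operators, and releases the qudit. Bob inserts a qudit into his half, which makes a Bell measurement and displays the decoded message. Because the assignment is secret, the box behaves as follows. It releases half of $\Phi$ and later measures $\{\Phi,1-\Phi\}$. It displays $m$ on the first outcome, and a uniformly random other message on the second.

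A second box contains no entanglement. It releases a secret random pure state $\varphi$ and passes $m$ along a hidden classical wire. Bob's half measures $\{\varphi,1-\varphi\}$ and displays $m$ or a random other message accordingly. This is the same as releasing half of $\Phi$ and later using the test operator
\begin{equation}
d\,\mathbb{E}[\bar\varphi\otimes\varphi]=\Phi+\frac{1-\Phi}{d+1}.
\end{equation}
No experiment can distinguish the two boxes with bias above $1/(d+1)$. Each therefore inherits the limitations of the other. The first cannot signal and the second cannot create entanglement, but both double the classical capacity of the qudit.

We turn this observation into a theory. A device is given three \emph{charges} by exhibiting three nearly indistinguishable ways to build it, each of which is sparing with a different resource. All protocols are one-way and asymptotic, and shared randomness is free. Our first result (Theorem~\ref{thm:explicit}) is a pair of explicit devices, each of which carries only one charge, with
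\begin{align}
1\text{ qubit}+2\text{ X-bits} &\geq 1\text{ ebit}+2\text{ cbits},\label{eq:X}\\
2\text{ cbits}+2\text{ Y-bits} &\geq 1\text{ qubit}+1\text{ ebit}.\label{eq:Y}
\end{align}
A third device, the Z-bit, plays the part of the zero-bit:
\begin{equation}
1\text{ ebit}+2\text{ Z-bits}\geq 1\text{ qubit}.\label{eq:Z}
\end{equation}

The main result (Theorem~\ref{thm:main}) extends the decomposition to noisy channels. Call a device \emph{neutral} if all its charges vanish. Neutral devices change none of the capacities $C$, $Q$ and $C_E$ (classical, quantum and entanglement-assisted classical) of any channel. If they and noiseless catalysts are free, then charge is the only obstruction to obtaining cbits, qubits, ebits, Z-bits, X-bits and Y-bits from one another and from a channel. In this setting (\ref{eq:X})--(\ref{eq:Z}) become identities, and a large enough supply of X-bits or Y-bits gives every channel the following capacities.
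\begin{center}
\begin{tabular}{l|cc}
Assistance & Classical capacity & Quantum capacity\\ \hline
none & $C$ & $Q$\\
X-bits & $C_E$ & $Q$\\
Y-bits & $C$ & $Q_Y$\\
both & $C_E$ & $C_E/2$
\end{tabular}
\end{center}
A regularised formula for $Q_Y$ is given in Corollary~\ref{cor:cap}. For an irreducibly covariant channel it equals $\min(C,C_E/2)$, and everything that the channel can supply in this setting follows from the single conversion
\begin{equation}\label{eq:box}
\langle\cN\rangle\;\longrightarrow\; C_E\text{ Z-bits}+C\text{ X-bits}+Q\text{ Y-bits}.
\end{equation}

Several ingredients have precedents. We use the resource calculus of Devetak, Harrow and Winter~\cite{DHW}. On cbits, qubits and ebits, our charges are the three linear forms that bound the dynamic capacity region of Hsieh and Wilde~\cite{HW,WH}. That region has real trade-offs even for the erasure channel, in contrast with (\ref{eq:box}). Obtaining reversibility by admitting operations that generate almost no resource is an idea of Brand\~ao and Plenio~\cite{BP}. Codes that are exactly non-signalling and exactly PPT-preserving were studied by Leung and Matthews~\cite{LM} and by Wang, Xie and Duan~\cite{WXD}. The first box above is a symmetrised non-signalling code of the kind used there. The bounds of~\cite{WXD} show that a code meeting both conditions exactly sends at most one bit per noiseless qubit, so the small error in our example cannot be removed. Our constructions draw on quantum authentication~\cite{BCGST,ABE,BW} and on the sampling tests of quantum key distribution~\cite{LC}.

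Section~\ref{sec:devices} defines devices and charges. Section~\ref{sec:resources} constructs the three elementary devices and states the main theorem, whose proof occupies Section~\ref{sec:proof}. Section~\ref{sec:cap} derives capacities and treats examples. Section~\ref{sec:discussion} discusses the limits of the results and some open questions.

\section{Sealed devices and their charges}\label{sec:devices}

All quantum systems are finite-dimensional and logarithms are to base two. Inequalities between triples are componentwise.

\begin{defn}[Device]
A device has one half for Alice and one for Bob. Each half runs once through a fixed sequence of steps, taking an input from its user and returning an output at each step. Alice's half finishes before Bob's starts, and may pass it an internal memory. The halves share a fresh secret random string. The users have access only to the inputs and outputs.

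Two devices are \emph{within $\varepsilon$} of each other if every tester, who plays both users and has an arbitrary quantum memory, ends with states at trace distance $\frac12\|\cdot\|_1\leq\varepsilon$ in the two cases.
\end{defn}

A device is thus a quantum comb with its operational distance~\cite{CDP}. The tester may feed Alice's outputs into Bob's half. Classical inputs are always measured.

We shall build devices from entanglement prepared in advance, and from \emph{wires}, which carry one message from Alice's half to Bob's. We need one further component.

\begin{defn}[Locker]
A locker of size $\ell$ takes $\ell$ qubits from Alice's half and issues a fresh uniformly random ticket of $\ell$ bits. Bob's half has one attempt to enter the ticket, as a classical string. It receives the qubits if the attempt is correct, and a failure flag otherwise. The number of lockers, their sizes and the order of the attempts are fixed in advance.
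\end{defn}

A locker turns $\ell$ cbits into $\ell$ qubits, but Lemma~\ref{lem:locker} will show that it is almost useless for classical communication. Lockers therefore stand to classical capacity as classical wires stand to entanglement, and as entanglement stands to signalling. They appear only in certificates. None of our three elementary devices needs one in order to be built.

\begin{defn}[Charge]\label{def:charge}
A device has size $(z,x,y)$ with error $\varepsilon$ if it is within $\varepsilon$ of each of three devices whose halves are connected only by a secret string and by the following.
\begin{itemize}
\item The Z-model: any entangled state, and a classical wire of at most $z$ bits.
\item The X-model: lockers of any sizes, and a quantum wire of at most $x$ qubits.
\item The Y-model: any classical wire, and a quantum wire of at most $y$ qubits.
\end{itemize}
A \emph{resource} is a sequence of devices $\sD=(\sD_n)$. It has charge $v=(v_Z,v_X,v_Y)$ if $\sD_n$ has size $nv+o(n)$ with error $o(1)$, and its X-model uses $o(n)$ lockers. It is \emph{neutral} if it has charge $(0,0,0)$.
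\end{defn}

Charges are upper bounds. They add when resources are used together, since the parts can be replaced by their models one at a time.

We write $\langle\cN\rangle$ for the resource $(\cN^{\otimes n})$. The resource $c$ cbits $+$ $q$ qubits $+$ $e$ ebits supplies $\lfloor nc\rfloor$, $\lfloor nq\rfloor$ and $\lfloor ne\rfloor$ of each, and is called \emph{noiseless}. The obvious models, with teleportation as the Z-model of a qubit, give the charges
\begin{equation}
\ch(\text{cbit})=(1,1,0),\qquad \ch(\text{qubit})=(2,1,1),\qquad \ch(\text{ebit})=(0,1,1).
\end{equation}

\begin{defn}[Resource inequalities]
We write $\sR\geq\sR'$ if local operations, shared randomness, $\sR_n$ and $o(n)$ further qubits from Alice to Bob implement a device within $o(1)$ of $\sR'_n$. The steps of the parts of a sum are interleaved in a fixed order. On the left the protocol chooses that order, and on the right every order must be achievable.

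We write $\sR\succeq\sR'$ if $\sR+\sS+\sO\geq\sR'+\sS$ for some noiseless catalyst $\sS$ and some neutral resource $\sO$. The latter may depend on the order of steps on the right.
\end{defn}

The relation $\geq$ is transitive and is preserved when a resource is added to both sides. For a noiseless resource it is enough to achieve the order in which Alice receives her ebit halves before she supplies any input.

\section{X-bits and Y-bits as resources}\label{sec:resources}

\subsection{Three explicit devices}

The elementary devices check that their users have supplied what they were supposed to. The checks are standard~\cite{BCGST,ABE,BW}. Each has a security parameter $s$.
\begin{itemize}
\item[(a)] \emph{Qubit check.} Alice's half appends $|0\rangle^{\otimes s}$ to a payload of qubits, applies a secret uniformly random Clifford unitary, and releases the result as a \emph{token}. Bob's half undoes the unitary on whatever it is given, and accepts if the last $s$ qubits read zero.
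\item[(b)] \emph{Cbit check.} The same, with a payload of $\ell$ bits and a secret random affine bijection of the field $\mathbb{F}_{2^{\ell+s}}$.
\item[(c)] \emph{Ebit check.} Each half takes $q+s$ qubits from its user. They apply $U$ and $\bar U$ for a secret random Clifford unitary $U$ and measure their last $s$ qubits. Alice's half sends its outcomes along a wire, and Bob's half accepts if they agree with its own.
\end{itemize}

\begin{lemma}\label{lem:check}
For any tester, each check splits into a clean branch and a dirty branch. The action of each branch on the systems outside the check is determined by the tester alone. In the clean branch Bob's half accepts and holds the payload undisturbed, or, in (c), the halves hold $q$ perfect ebits. In the dirty branch it accepts with a fixed probability below $2^{-s}$, independently of the outside systems.
\end{lemma}

\begin{proof}
For (a), expand each Kraus operator of the tester as $\sum_P P\otimes K_P$, where $P$ ranges over Pauli operators on the token. Averaging over the Clifford group removes the cross terms and replaces every $P\neq 1$ by a uniformly random non-identity Pauli operator. The clean branch is $P=1$. With a payload of $q$ qubits, the dirty branch is accepted with probability $(4^q2^s-1)/(4^{q+s}-1)<2^{-s}$.

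For (b), the token is uniform and independent of the payload. The clean branch is that it returns unchanged. If it is changed, its preimage is uniform over all other strings, and is accepted with probability $(2^\ell-1)/(2^{\ell+s}-1)$.

For (c), the average over $U\otimes\bar U$ measures $\{\Phi,1-\Phi\}$ on the $q+s$ pairs. On the second outcome it replaces them by $\Phi$ with a uniformly random non-identity Pauli error. The count is then as in (a).
\end{proof}

\begin{lemma}\label{lem:chain}
One qubit of communication, $e$ ebits and $\lceil\log(e+1)\rceil$ lockers transmit $e+1$ qubits exactly.
\end{lemma}

\begin{proof}
Suppose that $b$ qubits can be sent. With $e'\leq b$ further ebits, superdense coding sends $b+e'$ bits. These can be the ticket of a locker holding $b+e'$ qubits. Start from $b=1$ and double until the ebits run out.
\end{proof}

We now define three devices, with $s=\lceil\sqrt q\rceil$. Each has two builds, and we take the first as the definition. Whenever a check fails, Bob's half discards everything and outputs a flag $\bot$.

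\paragraph{The device $\sX_q$.} Alice's half hands out $q$ ebit halves. It then takes $2q$ bits and releases a token of $q+s$ qubits under check (a). If Bob's half accepts, it outputs the $2q$ bits and the other $q$ ebit halves.
\begin{itemize}
\item \emph{From $2q$ ebits.} Of these, $q$ are handed to the users. The bits are dense-coded on the other $q$, and Alice's halves of those form the payload.
\item \emph{From a classical wire of $2q$ bits.} The bits go along the wire. Alice's half prepares the $q$ pairs itself, and Bob's halves of them form the payload.
\end{itemize}

\paragraph{The device $\sY_q$.} Alice's half hands out $q$ ebit halves. It then takes $q$ data qubits and releases a token of $2q+s$ bits under check (b). If Bob's half accepts, it outputs the data and the other $q$ ebit halves.
\begin{itemize}
\item \emph{From $2q$ ebits.} Of these, $q$ are handed to the users. The data are teleported through the other $q$, and the measurement outcomes form the payload.
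\item \emph{From one locker of size $2q$.} Alice's half prepares the $q$ pairs itself and deposits Bob's halves together with the data. The ticket is the payload.
\end{itemize}

\paragraph{The device $\sZ_q$.} Each half takes $q+s$ qubits for check (c), and Alice's half also takes $q$ data qubits. If Bob's half accepts, it outputs the data.
\begin{itemize}
\item \emph{From a classical wire of $2q+s$ bits.} The data are teleported through the checked pairs.
\item \emph{From $O(\log q)$ lockers and a quantum wire of $s+1$ qubits.} The data are sent by Lemma~\ref{lem:chain}, using the checked pairs.
\end{itemize}

\begin{defn}[X-bits, Y-bits and Z-bits]
The resource ``$r$ X-bits'' is the sequence $(\sX_{\lfloor nr/2\rfloor})$, and similarly for Y-bits and Z-bits. A resource is \emph{elementary} if it is a non-negative combination of these three with cbits, qubits and ebits.
\end{defn}

\begin{thrm}[The elementary devices]\label{thm:explicit}
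The Z-bit, X-bit and Y-bit have charges $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$, and they satisfy (\ref{eq:X}), (\ref{eq:Y}) and (\ref{eq:Z}).
\end{thrm}

\begin{proof}
Compare the two builds of a device using Lemma~\ref{lem:check}. Before the check, the systems outside the device are in the same state for both builds. In the clean branch both deliver exactly the specified outputs. In the rejected part of the dirty branch both output $\bot$ and discard their contents, so the final states agree again. What remains has probability below $2^{-s}$, and the builds are therefore within $2^{-s}$.

For $\sX_q$, the first build is a Z-model, and the second gives an X-model and a Y-model. The size is $(0,2q,0)$. For $\sY_q$, the first build is a Z-model and the second an X-model. The first becomes a Y-model if its ebits are distributed along a quantum wire, so the size is $(0,0,2q)$. For $\sZ_q$, the first build is a Z-model and a Y-model, and the second is an X-model. The size is $(2q+s,s+1,0)$.

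If the users carry the token faithfully, or supply true ebits to $\sZ_q$, the clean branch occurs with certainty. This gives the three inequalities, since the overhead $s$ is $o(n)$.
\end{proof}

Combining (\ref{eq:X}) with the zero-bit teleportation of~\cite{HP} gives X-bit $+$ zero-bit $\geq$ cbit, in the catalytic sense used there. Combining (\ref{eq:Y}) with Harrow's identity gives Y-bit $+$ cbit $\geq$ cobit. The devices thus supply the differences (\ref{eq:formal}). Applying (\ref{eq:X}) and (\ref{eq:Y}) alternately $j$ times gives
\begin{equation}
1\text{ qubit}+2j\,(1\text{ X-bit}+1\text{ Y-bit})\geq 1\text{ qubit}+2j\text{ ebits}.
\end{equation}
An X-bit and a Y-bit therefore make an ebit, with an arbitrarily small catalyst and no neutral device.

\subsection{The decomposition of a channel}

Let $\cN$ be a channel from $A'$ to $B$ with environment $E$, and let $A$ purify an input $\rho$. Define
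\begin{equation}
I(\rho,\cN)=I(A;B),\qquad
\chi(\rho,\cN)=\sup I(V;B),\qquad
D(\rho,\cN)=\sup\,\bigl[H(B|V)-H(E|V)\bigr].
\end{equation}
The suprema are taken separately, over finite ensembles $\rho=\sum_vp_v\rho_v$ with classical label $V$. So $\chi$ is the Holevo information at a given average input, and $D$ is the concave envelope of the coherent information. All three functions are non-negative and are superadditive under tensor products. They are also concave in $\rho$. For $I$ this is proved in~\cite{AC}, and for the other two it follows by merging ensembles. Let
\begin{equation}
\cW(\cN)=\text{closure of }\Bigl\{\tfrac1k\,(I,\chi,D)(\rho,\cN^{\otimes k}) : k\geq1,\ \rho\text{ a state on }A'^{\,k}\Bigr\}.
\end{equation}
This set is compact. By the usual coding theorems, the largest values of its three coordinates are $C_E$~\cite{BSST}, $C$~\cite{Holevo,SW} and $Q$~\cite{Lloyd,Devetak}.

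\begin{thrm}[Decomposition]\label{thm:main}
For every channel $\cN$ and all elementary resources $\sR$ and $\sR'$,
\begin{equation}
\langle\cN\rangle+\sR\succeq\sR'
\quad\Longleftrightarrow\quad
\ch(\sR')\leq\ch(\sR)+w\ \text{ for some }w\in\cW(\cN).
\end{equation}
\end{thrm}

The trivial channel has $\cW=\{0\}$. Writing $\simeq$ when $\succeq$ holds in both directions, we obtain
\begin{equation}
\text{ebit}\simeq\text{X-bit}+\text{Y-bit},\qquad
\text{cbit}\simeq\text{Z-bit}+\text{X-bit},\qquad
\text{qubit}\simeq2\text{ Z-bits}+\text{X-bit}+\text{Y-bit}.
\end{equation}
The product order on triples, which was formal in~\cite{HP}, is here the order of convertibility.

\section{Achievability and optimality}\label{sec:proof}

\subsection{Achievability}

We must construct one device with three models. Each model has a different resource for free, so each wants to use the channel differently. The Z-model runs an entanglement-assisted code, the X-model runs an unassisted classical code, and the Y-model distils entanglement. The difficulty is that the three must remain indistinguishable when the users replace the channel by something else. We arrange this with a common test, which rejects whenever any of the three would fail.

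Fix a channel $\cM$ from $A'$ to $B$ and an input $\tau$ with purification $\psi^{AA'}$. Put $\omega^{AB}=(\mathrm{id}\otimes\cM)(\psi)$. A \emph{scheme} of size $\kappa$ and error $\delta>0$ is one of the following.
\begin{itemize}
\item A \emph{code}. This consists of states $\varphi_u^{A'G}$ for $u\in\{0,1\}^\kappa$, each with marginal $\tau$ on $A'$, and a measurement on $BG$ that recovers $u$ after $\cM$ with average error at most $\delta$. The system $G$ is the receiver's share of any entanglement or randomness that the code uses.
\item A \emph{distillation protocol}. This turns $\omega$ into $\kappa$ ebits with fidelity at least $1-\delta$, using local operations and forward classical communication.
\end{itemize}
Given a two-outcome test on $N$ copies of $AB$, the \emph{ideal link} is the following device. Alice's half takes a payload and releases the $A'$ systems of $\psi^{\otimes N}$. Bob's half takes $N$ systems $B$ and applies the test to them and the retained systems $A$. It outputs the payload unchanged if the test passes, and $\bot$ otherwise.

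\begin{lemma}[Sealed link]\label{lem:link}
Fix finitely many schemes of error $\delta$ for the same $\cM$ and $\tau$. For $L\geq1$ let $s=\lceil\sqrt L\rceil$ and $N=L+s$. There is a single test with the following properties.
\begin{enumerate}
\item It accepts $\omega^{\otimes N}$ with probability $1-O(1/s)$.
\item Each scheme gives a device within $O(1/s)$ of the ideal link. If the scheme has size $\kappa$, the payload has at least $L((1-12\delta)\kappa-2)$ bits for a code, or that many qubits for a distillation protocol.
\end{enumerate}
Apart from the secret string, the device uses only $L$ copies of the code's shared resource, or only a classical wire in the case of distillation. The implied constants do not depend on $L$.
\end{lemma}

\begin{proof}
\emph{Error observables.} Each scheme determines an operator $0\leq\Pi\leq1$ on $AB$ with $\Tr\Pi\omega\leq\delta$. For a code, the state $2^{-\kappa}\sum_u|u\rangle\langle u|^U\otimes\varphi_u^{A'G}$ extends $\tau$, so it is obtained from $\psi$ by a channel $\Gamma$ from $A$ to $UG$. Let $\Pi$ represent the event that, after $\Gamma$ and the decoding measurement, the decoded value differs from $U$. For a distillation protocol, let $\Pi$ represent the event that a Bell measurement on its output does not return $\Phi$.

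\emph{The test.} Choose finite informationally complete measurements $\{\Lambda_a\}$ on $A$ and $\{\Lambda'_b\}$ on $B$. Their products span the Hermitian operators, so each scheme has a real function $f$ with
\begin{equation}\label{eq:f}
\Pi=\sum_{a,b}f(a,b)\,\Lambda_a\otimes\Lambda'_b.
\end{equation}
Let $f_0$ bound $|f|$ for all the schemes. The test picks $s$ of the $N$ slots uniformly at random and measures $\Lambda\otimes\Lambda'$ on each. It accepts if, for every scheme, the mean of $f$ over these slots is at most $2\delta$. Chebyshev's inequality gives property 1.

The test needs no connection between the halves beyond the secret string. That string selects the test slots, and samples the outcome $a$ for each of them in advance. Alice's half releases the conditional state of $A'$ given $a$, and Bob's half measures $\Lambda'$.

\emph{The data slots.} The payload is encoded into $L$ blocks of $\kappa$ bits or qubits, by an outer code that corrects errors on any $3\delta L$ blocks. The Gilbert--Varshamov argument~\cite{CRSS} supplies such a code. Fewer than $2^L4^{6\delta\kappa L}$ non-trivial bit-flip or Pauli errors touch at most $6\delta L$ blocks. Each escapes $r$ random parity checks or stabiliser generators with probability at most $2^{-r}$. So $r=\lceil L+12\delta\kappa L\rceil$ suffices, and $\kappa L-r$ is at least the stated payload. If that number is not positive, the payload is empty.

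For a code, block $c_i$ of the outer codeword is sent in data slot $i$ as $u_i=c_i\oplus r_i$, where $r_i$ is a secret uniform pad. Bob's half decodes $\hat u_i$, removes the pad, and decodes the outer code. For distillation, Alice's half releases the $A'$ system of $\psi$. The halves run the protocol on $A$ and $B$ and teleport block $i$ through the result. In both cases Bob's half outputs the decoded payload if the test accepts, and $\bot$ otherwise. Everything else is discarded.

\emph{An equivalent description.} The same device is obtained if Alice's half releases the $A'$ systems of $\psi^{\otimes N}$ and all other operations wait until the $B$ systems arrive. For the test slots and for distillation, this holds because operations on $A$ and on the payload commute with those of the tester. For a code, the $u_i$ are uniform and independent of the payload. We may therefore generate $u_i$ and $G_i$ afterwards by $\Gamma$, and then define $r_i=u_i\oplus c_i$.

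In this description, each data slot is measured and the outcome fixes the error on the corresponding block. For a code the error is $u_i\oplus\hat u_i$. For distillation, teleportation with its outcomes discarded acts as a Bell measurement on the pair, followed by the corresponding Pauli error on the block. In both cases the indicator $e_i$ of a non-trivial error is the outcome of $\{\Pi,1-\Pi\}$ on slot $i$. If at most $3\delta L$ errors occur, the payload is recovered exactly. Measuring the data slots and discarding the outcomes does not change the ideal link. The distance between the device and the ideal link is therefore at most the probability that the test accepts while $\sum_ie_i>3\delta L$.

\emph{Sampling.} The tester may create an arbitrary joint state of the $N$ slots, but that state is independent of the choice of test slots. After a random permutation we may assume that it is symmetric and that the test slots are fixed. Let $\xi_i=f(a_i,b_i)$ on the test slots, and let $\bar\xi$ and $\bar e$ be the two means. Let $\mu\geq0$ be the expectation of $\Pi\otimes\Pi$ on two distinct slots. By (\ref{eq:f}), for distinct slots $i$ and $j$ of the appropriate kinds,
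\begin{equation}
\mathbb{E}\,\xi_i\xi_j=\mathbb{E}\,\xi_ie_j=\mathbb{E}\,e_ie_j=\mu.
\end{equation}
Hence
\begin{equation}
\mathbb{E}(\bar e-\bar\xi)^2=\frac{\mathbb{E}\xi_i^2-\mu}{s}+\frac{\mathbb{E}e_j^2-\mu}{L}\leq\frac{f_0^2}{s}+\frac1L.
\end{equation}
Acceptance together with $\bar e>3\delta$ forces $\bar e-\bar\xi>\delta$. This has probability at most $\delta^{-2}(f_0^2/s+1/L)$, which proves property 2.
\end{proof}

\begin{thrm}[Sealing]\label{thm:seal}
Let $\sR$ be noiseless, let $w\in\cW(\cN)$ and let $v\geq0$. Let $\sT$ be any resource of charge $w+\ch(\sR)+v$, with its steps in a fixed order. Then there is a resource $\sD$ of charge $v$ such that
\begin{equation}
\langle\cN\rangle+\sR+\sD\geq\sT.
\end{equation}
\end{thrm}

\begin{proof}
It is enough to obtain charge $v+(\gamma,\gamma,\gamma)$ for each $\gamma>0$, and then let $\gamma$ tend to zero sufficiently slowly with $n$. Let $\sR$ consist of $c$ cbits, $q$ qubits and $e$ ebits, and put $w'=w+c(1,1,0)+q(2,1,1)$. The charge of $\sT$ is $w'+(0,e,e)+v$.

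\emph{Three schemes.} Let $\cM_0$ consist of $\cN^{\otimes k}$ together with $\lfloor kc\rfloor$ cbits and $\lfloor kq\rfloor$ qubits. By superadditivity, we can choose $k$ and an input $\tau_0$ so that each coordinate of $\frac1k(I,\chi,D)(\tau_0,\cM_0)$ falls short of $w'$ by at most $\gamma/2$. Take $\cM=\cM_0^{\otimes m}$ and $\tau=\tau_0^{\otimes m}$. For any $\delta>0$ and all large $m$, there are three schemes of error $\delta$, whose sizes are at least $m(I-\delta)$, $m(\chi-\delta)$ and $m(D-\delta)$.
\begin{itemize}
\item Position-based coding~\cite{AJW} achieves the rate $I$. The parties share one copy of $\psi$ for each message, and Alice sends the $A'$ system of the copy that the message selects. The input is exactly $\tau$.
\item Random coding~\cite{Holevo,SW} achieves the rate $\chi$. The letters of the codewords are drawn independently from an ensemble with average $\tau_0$. The codebook is the classical system $G$, and the input averaged over it is exactly $\tau$.
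\item One-way distillation achieves the rate $D$. Alice steers each copy to a nearly optimal ensemble, by a measurement on its purifying system with one Kraus operator per outcome, and announces the outcome $V$. The hashing inequality~\cite{DW} gives ebits at the rate $I(A\rangle BV)=H(B|V)-H(E|V)$.
\end{itemize}
Apply Lemma~\ref{lem:link} to these schemes, with $L$ as large as the condition $Nkm\leq n$ allows. Choose $\delta$ small and then $m$ large. For large $n$, the three links have payloads of at least $n(w'_Z-\gamma)$ bits, $n(w'_X-\gamma)$ bits and $n(w'_Y-\gamma)$ qubits.

\emph{The device.} Alice's half of $\sD_n$ first runs Alice's half of $\sT_n$. It then takes $\lfloor ne\rfloor$ qubits from her and releases the $A'$ systems of $\psi^{\otimes N}$. Bob's half first takes $N$ systems $B$ and $\lfloor ne\rfloor$ qubits. It applies the test of Lemma~\ref{lem:link}, and it measures $\{\Phi,1-\Phi\}$ on the supplied pairs. If both tests pass, it runs Bob's half of $\sT_n$. Otherwise it discards everything and answers $\bot$ at every step.

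If the users supply their ebits and send the released systems through $\cM^{\otimes N}$, both tests pass with probability $1-o(1)$, and they have implemented $\sT_n$.

\emph{Its models.} Each model of $\sD_n$ runs the corresponding model of $\sT_n$, but carries the message of that model's wire by other means. If $e>0$, each runs the ebit check with parameter $\lceil\sqrt n\rceil$. This leaves $ne-o(n)$ pairs and uses $o(n)$ bits of wire.
\begin{itemize}
\item The Z-model sends as much of the message as fits through the entanglement-assisted link.
\item The X-model deposits qubits of the message in a locker, whose ticket fills the unassisted link. It sends $ne-o(n)$ more by Lemma~\ref{lem:chain}, using the checked pairs. This adds $O(\log n)$ lockers.
\item The Y-model fills the distillation link with qubits of the message, and teleports $ne-o(n)$ more through the checked pairs.
\end{itemize}
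Each model sends the remainder along its own wire. The three wires need at most $n(v_Z+\gamma)+o(n)$ bits, $n(v_X+\gamma)+o(n)$ qubits and $n(v_Y+\gamma)+o(n)$ qubits. Every other connection is of a kind that Definition~\ref{def:charge} allows that model for free. If either check fails, the model discards everything and answers $\bot$.

It remains to compare a model with $\sD_n$. First replace its link by the ideal link, at cost $o(1)$. The released systems are now halves of $\psi^{\otimes N}$. Nothing that is done to the supplied pairs or to the wire's message reaches Alice, so those operations can be postponed until Bob's inputs arrive. By Lemma~\ref{lem:check}, the ebit check can then be replaced by the measurement $\{\Phi,1-\Phi\}$ at cost $o(1)$. The wire's message now arrives exactly whenever both tests pass. The result is $\sD_n$ with a model of $\sT_n$ in place of $\sT_n$, and that last replacement also costs $o(1)$.
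\end{proof}

\subsection{Optimality}

The main point is that lockers do not help classical communication. Bob may open a random subset of them, and may use the contents of one to find the ticket of the next. Even so, each success tells him no more than he had to know already in order to enter the ticket.

\begin{lemma}[Lockers]\label{lem:locker}
Suppose that Alice sends a classical random variable $U$ using $\cN^{\otimes n}$ with average input $\rho$, a noiseless quantum system $G$, shared randomness and $J$ lockers of any sizes. Then Bob's output $\hat U$ satisfies
\begin{equation}
I(U;\hat U)\leq\chi(\rho,\cN^{\otimes n})+\log|G|+2J.
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be classical, and let $M$ be the outcome of measuring a system $W$ in an orthonormal basis. We first show that
\begin{equation}\label{eq:one}
I(V;BW)\leq I(VM;B)+\log|W|.
\end{equation}
For each value of $V$, purify $BW$ by a system $P$. Given $V$ and $M$, the state of $BP$ is pure. Hence $H(BW|V)=H(P|V)\geq H(P|VM)=H(B|VM)$. Subtracting this from $H(BW)\leq H(B)+\log|W|$ gives (\ref{eq:one}).

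The shared randomness is independent of $U$ and $\chi$ is concave, so we may fix the value of that randomness. Number the lockers in the order of Bob's attempts. Locker $j$ has size $\ell_j$, ticket $T_j$ and contents $W_j$. The variables $U,T_1,\ldots,T_J$ are independent, and we write $T=T_1\cdots T_J$. Let $B_{(0)}=B^nG$, and let $B_{(j)}$ be Bob's whole system after attempt $j$, including records of his attempts and their results. Let $M_j$ be the outcome of a hypothetical basis measurement of $W_j$. Define
\begin{equation}
\Theta_j=I(UTM_{j+1}\cdots M_J\,;B_{(j)}).
\end{equation}
Here only the lockers that have not yet been tried are measured. Those measurements commute with all of Bob's actions so far.

Put $V=UTM_{j+1}\cdots M_J$. Let $B'$ be Bob's system just before attempt $j$, including the string that he enters. Let $F$ indicate success, and let $p_j=\Pr[F=1]$. Bob learns $F$, and receives $W_j$ only if $F=1$. Applying (\ref{eq:one}) in that branch gives
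\begin{align}
\Theta_j&\leq I(V;F)+p_j\,I(V;B'W_j|F=1)+(1-p_j)\,I(V;B'|F=0)\nonumber\\
&\leq 1+p_j\ell_j+I(VM_j;B'|F)\nonumber\\
&\leq 2+p_j\ell_j+I(VM_j;B')\;\leq\;2+p_j\ell_j+\Theta_{j-1}.
\end{align}
The last step is data processing. It follows that $\Theta_J\leq\Theta_0+\sum_jp_j\ell_j+2J$.

Bob knows $T_j$ whenever attempt $j$ succeeded, so $H(T_j|B_{(J)})\leq(1-p_j)\ell_j$. By independence,
\begin{equation}
\Theta_J\geq I(U;B_{(J)})+\sum_jI(T_j;B_{(J)})\geq I(U;\hat U)+\sum_jp_j\ell_j.
\end{equation}
The two sums cancel, leaving $I(U;\hat U)\leq\Theta_0+2J$. Finally, (\ref{eq:one}) with $W=G$ bounds $\Theta_0$ by $\log|G|$ plus the Holevo information of an ensemble of inputs with average $\rho$.
\end{proof}

\begin{thrm}[Conservation of charge]\label{thm:conv}
If $\sD$ has charge $v$, $\sR'$ is noiseless and $\langle\cN\rangle+\sD\geq\sR'$, then $\ch(\sR')\leq v+w$ for some $w\in\cW(\cN)$.
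\end{thrm}

\begin{proof}
Let $\sR'$ consist of $c$ cbits, $q$ qubits and $e$ ebits, and absorb the $o(n)$ extra qubits into $\sD$. We run three experiments, replacing $\sD_n$ by a different model in each. Each still succeeds with error $o(1)$. Let $\rho_Z$, $\rho_X$ and $\rho_Y$ be the resulting average inputs to $\cN^{\otimes n}$. We omit the channel from the notation.

\emph{The Z-model.} Give the users extra ebits, and let them send a uniform message $U$ of $n(c+2q)-O(1)$ bits by superdense coding. Let $G$ be everything that Bob's side holds in advance. It is independent of $U$. Fano's inequality, and the fact that the wire is classical, give
\begin{equation}
n(c+2q)-o(n)\leq I(U;B^nG)+nv_Z\leq I(UG;B^n)+nv_Z\leq I(\rho_Z)+nv_Z.
\end{equation}
The last step holds because the state of $UGA'^{\,n}$ extends $\rho_Z$.

\emph{The X-model.} Give the users $\lfloor ne\rfloor$ extra qubits, with which they dense-code on the output ebits. They send one uniform bit through each output cbit and qubit. Lemma~\ref{lem:locker}, with $J=o(n)$, gives
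\begin{equation}
n(c+q+2e)-o(n)\leq\chi(\rho_X)+n(v_X+e).
\end{equation}

\emph{The Y-model.} Feed random bits into the output cbits and halves of ebits into the output qubits. This creates $n(q+e)-O(1)$ nearly perfect ebits. Let $A$ be Alice's share of them and let $G$ be the quantum wire. Dilate all operations on Alice's side, and measure every system there other than $A$, $G$ and $A'^{\,n}$ in a basis. Let $V$ consist of these outcomes, the classical wire and all shared randomness. Given $V$, the state of $AGB^nE^n$ is pure. Continuity and data processing for the coherent information give
\begin{equation}
n(q+e)-o(n)\leq I(A\rangle GB^nV)=H(GB^n|V)-H(E^n|V)\leq D(\rho_Y)+\log|G|,
\end{equation}
where $\log|G|\leq nv_Y+o(n)$.

\emph{A common input.} In all three experiments the inputs to the simulated resource are maximally mixed and independent of its outputs to Alice. With the true device, they therefore produce the same average input $\rho$. So $\rho_Z$, $\rho_X$ and $\rho_Y$ are within $o(1)$ of $\rho$.

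Two such nearby states have purifications at trace distance $\eta=o(1)$. Every ensemble for one of them comes from a measurement on its purifying system. The same measurement gives an ensemble for the other, and the two classical-quantum states are within $\eta$. The conditional entropy of a system $K$ then changes by at most $2\eta\log|K|+2$~\cite{Winter}. The systems $A'^{\,n}$, $B^n$ and $E^n$ have $O(n)$ qubits, so $I$, $\chi$ and $D$ change by $o(n)$. We conclude that
\begin{equation}
\ch(\sR')=(c+2q,\;c+q+e,\;q+e)\leq v+\tfrac1n(I,\chi,D)(\rho,\cN^{\otimes n})+o(1).
\end{equation}
The result follows because $\cW(\cN)$ is compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of (\ref{eq:X})--(\ref{eq:Z}) has equal charges on its two sides. So for every elementary $\sR$ there are noiseless resources $\sS_1$ and $\sR_1$ with
\begin{equation}\label{eq:open}
\sR+\sS_1\geq\sR_1,\qquad\ch(\sR_1)=\ch(\sR)+\ch(\sS_1).
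\end{equation}

Suppose that $\ch(\sR')\leq\ch(\sR)+w$. Then $\sR'+\sS_1$, in any order of steps, has charge $w+\ch(\sR_1)$. Theorem~\ref{thm:seal} with $v=0$ gives a neutral $\sO$ with $\langle\cN\rangle+\sR_1+\sO\geq\sR'+\sS_1$. Together with (\ref{eq:open}), this shows that $\langle\cN\rangle+\sR\succeq\sR'$.

Conversely, suppose that $\langle\cN\rangle+\sR+\sS+\sO\geq\sR'+\sS$. Choose $\sS_1'$ and $\sR_1'$ as in (\ref{eq:open}) for $\sR'$. Then
\begin{equation}
\langle\cN\rangle+(\sR+\sS+\sS_1'+\sO)\geq\sR_1'+\sS.
\end{equation}
Apply Theorem~\ref{thm:conv}, and cancel the charges of $\sS$ and $\sS_1'$.
\end{proof}

\section{Capacities and example channels}\label{sec:cap}

\subsection{Assisted capacities}

\begin{cor}\label{cor:cap}
With $x$ X-bits and $y$ Y-bits per channel use, and with neutral devices and noiseless catalysts free, the classical and quantum capacities of $\cN$ are
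\begin{equation}
\max_{w\in\cW(\cN)}\min(w_Z,\;w_X+x)
\qquad\text{and}\qquad
\max_{w\in\cW(\cN)}\min\bigl(\tfrac12w_Z,\;w_X+x,\;w_Y+y\bigr).
\end{equation}
\end{cor}

\begin{proof}
Take $\sR'$ to consist only of cbits, or only of qubits, in Theorem~\ref{thm:main}.
\end{proof}

For $x=0$ the first expression is at most $\max w_X=C$, and for $y=0$ the second is at most $\max w_Y=Q$. Unassisted codes attain these values. Taking $x$ or $y$ large gives the rest of the table in the introduction, with
\begin{equation}
Q_Y(\cN)=\sup_k\frac1k\max_\rho\,\min\Bigl(\tfrac12I(\rho,\cN^{\otimes k}),\;\chi(\rho,\cN^{\otimes k})\Bigr).
\end{equation}
By Theorem~\ref{thm:seal}, the rates in the corollary are also achieved without catalysts, by a single resource of charge $(0,x,y)$ adapted to the channel.

\subsection{Covariant channels}

Call $\cN$ \emph{irreducibly covariant} if $\cN(U_g\rho U_g^\dagger)=V_g\cN(\rho)V_g^\dagger$, where $U$ is an irreducible unitary representation of a compact group and each $V_g$ is unitary. Erasure channels and Pauli channels are examples.

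\begin{cor}\label{cor:cov}
If $\cN$ is irreducibly covariant and $\sR$ and $\sR'$ are elementary, then $\langle\cN\rangle+\sR\succeq\sR'$ if and only if
\begin{equation}
\ch(\sR')\leq\ch(\sR)+(C_E,\,C,\,Q).
\end{equation}
\end{cor}

\begin{proof}
The functions $I$, $\chi$ and $D$ for $\cN^{\otimes k}$ are concave, and are invariant under independent group actions on the $k$ inputs. Averaging over those actions shows that the maximally mixed input maximises all three. The three maxima are superadditive in $k$, so after division by $k$ they converge to their suprema. Thus $(C_E,C,Q)$ belongs to $\cW(\cN)$ and dominates every point of it.
\end{proof}

Consider the qubit erasure channel that transmits with probability $\eta$. Its charges are~\cite{BDS,BSST}
\begin{equation}
(C_E,C,Q)=\bigl(2\eta,\;\eta,\;\max(2\eta-1,0)\bigr).
\end{equation}
In the setting of Corollary~\ref{cor:cap}, X-bits double its classical capacity and leave its quantum capacity unchanged. Y-bits raise its quantum capacity to the entanglement-assisted value $\eta$ and leave its classical capacity unchanged.

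For $\frac12<\eta<1$, a code without devices that sends $2\eta-1$ qubits per use has no room for classical bits~\cite{WH}. With a neutral device, the channel sends those qubits together with $1-\eta$ cbits, since the combination has charge $(3\eta-1,\eta,2\eta-1)$. Neutral devices can therefore remove a trade-off although they raise neither capacity.

\subsection{Necessity of approximation}

An exact $\alpha$-dit is just a qudit~\cite{HP}. An exact X-bit degenerates in the opposite direction, and the next result shows how small the error may be.

\begin{thrm}
Suppose that $\sD_n$ is within $\varepsilon_n$ of a device built from entanglement alone, and within $\varepsilon_n$ of a device built from a classical wire alone, both with secret strings. Suppose that $\cN^{\otimes n}$ and $\sD_n$, with no other communication, carry $\lfloor nr\rfloor$ bits with vanishing error, where $r>C(\cN)$. Then
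\begin{equation}
\varepsilon_n\geq2^{-n(C(\cN)+o(1))}.
\end{equation}
\end{thrm}

\begin{proof}
Otherwise there is an $r'$ with $C<r'\leq r$ such that $\varepsilon_n\leq2^{-nr'}$ for infinitely many $n$. For those $n$, use the classical build and a uniform message $U$. Let $V$ consist of $U$ and all the classical data on Bob's side. Correct decoding is a test on the state $\sigma^{VB^n}$ that passes with probability $1-o(1)$.

Now replace the channel by one with constant output $\sigma^{B^n}$, so that the state becomes $\sigma^V\otimes\sigma^{B^n}$. The entangled build cannot signal, and would succeed with probability $2^{-\lfloor nr\rfloor}$. The classical build therefore succeeds with probability at most $2^{-\lfloor nr\rfloor}+2\varepsilon_n\leq2^{2-nr'}$. Data processing for the relative entropy gives
\begin{equation}
nC\geq I(V;B^n)_\sigma\geq(1-o(1))(nr'-2)-1,
\end{equation}
which is a contradiction.
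\end{proof}

Inputs are also necessary. A shared state is a device without inputs, so the classical wire of its Y-model can be sampled in advance as part of the secret string. That turns the Y-model into an X-model. Any sequence of states with charge $(0,x,0)$ is therefore neutral.

\section{Discussion}\label{sec:discussion}

\subsection{The sense in which the ebit is composite}

Theorem~\ref{thm:explicit} and the conservation law need no auxiliary devices. They exhibit two objects that can be built from ebits, of which one cannot improve quantum communication, the other cannot improve classical communication, and the pair yields an ebit. The only assumption beyond ordinary quantum mechanics is that the users cannot look inside.

The two-sided identities and the achievable rates for noisy channels rely on neutral devices. Neutrality limits what a device can supply, and says nothing about what it costs to build. A neutral device may contain a great deal of entanglement. In particular, building $\sX_q$ and $\sY_q$ as above takes two ebits for each ebit recovered from them. We have not shown that one ebit suffices without a neutral device.

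Theorem~\ref{thm:main} describes what a channel supplies. It does not say that the channel can be simulated from its charges. Finally, the Z-bit obeys the teleportation identity of the zero-bit, but it is a different object from a universal subspace code.

\subsection{Open questions}

\begin{itemize}
\item \textbf{Superactivation of channels.} Z-bits, X-bits and Y-bits together make qubits, while no two of the three kinds do. Hayden and Penington asked whether a decomposition of this sort underlies the superactivation of ordinary channels. Our examples are devices, and the question for channels remains open.
\item \textbf{An intrinsic X-charge.} Lockers certify that a device does not raise any classical capacity. Does every non-signalling device with that property have an X-model with a negligible wire?
\item \textbf{Error exponents.} Lemma~\ref{lem:link} gives polynomially small errors, while the last theorem rules out errors below about $2^{-nC}$. How accurate can the models be for a device that reaches $C_E$?
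\end{itemize}

\end{document}
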